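\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eenc}{\varepsilon_{\rm enc}}
\newcommand{\eapp}{\varepsilon_{\rm app}}
\newcommand{\etd}{\varepsilon_{\rm td}}
\newcommand{\eac}{\varepsilon_{\rm ac}}
\DeclareMathOperator{\orth}{orth}

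\begin{document}

\title{\LARGE Risk-Sensitive Deep RL beyond the Kernel Regime:\\
The Variance Critic Provably Learns Features\\ That Risk-Neutral Methods Miss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-constrained actor-critic methods train one critic for the reward and another for its square. The second critic is usually seen as the price of controlling risk. We prove that it can make deep reinforcement learning exponentially faster. We consider average-reward problems whose payoffs depend, through an arbitrary Lipschitz link, on a few hidden directions of a $d$-dimensional Gaussian autoregressive signal. For every link, temporal-difference learning of the squared reward recovers these directions. An actor-critic algorithm built on them solves the variance-constrained problem globally, to any fixed accuracy, from $\cO(d)$ transitions, and this order is optimal. In contrast, on some problems that our algorithm solves at polynomial cost, every risk-neutral method that follows its expected updates needs exponential work or exponential precision, whatever its architecture. This lower bound survives the addition of finitely many critics for exponential utilities and for raw moments other than the second. Finally, we characterize exactly which functions of the reward share this power of the square.
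\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with neural networks owes much of its reach to the ability of a network to discover the relevant features of a large observation. Most convergence theory for neural actor-critic methods sets this ability aside. It works in the neural tangent kernel (NTK) regime, where the features stay close to their random initialization. This is also the setting of \citet{zhong}, who brought risk into the theory. Their algorithm, VARAC, aims to maximize the long-run average reward under a bound on the long-run variance, and for this purpose it trains a second critic on the squared reward. We call it the \emph{variance critic}.

Two questions lie outside the reach of that analysis. First, can the variance-constrained problem be solved to global optimality when the features have to be learned? Second, does modeling risk help or hinder a deep learner? Experiments suggest that predicting more than the mean helps even when only the mean matters \citep{bellemare}. In tabular and many linear settings it provably makes no difference \citep{lyle}, which points to nonlinear function approximation as the source of the gain.

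In this paper, we answer both questions for a class of problems with hidden factors. The variance critic finds the factors in every problem of the class, including problems on which risk-neutral learning is exponentially slow. Among the raw moments of the reward, only the second has this property.

\subsection{Motivating Applications}

Our first example is portfolio management. A trader observes many market signals and holds a position that can only be adjusted gradually. The value of each position is an unknown nonlinear function of a few unknown combinations of the signals. The reward is the profit, that is, the value of the position at the end of a period minus its value at the start.

Our second example is the operation of a plant under outside conditions such as weather and demand. Each operating mode has a payoff rate that depends on a few hidden combinations of many sensor readings. The reward for a period is the sum of the payoffs recorded at its two ends. In both examples, the reward combines two evaluations of one function at correlated inputs. This is the structure that the variance critic exploits.

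\subsection{Major Contribution}

We propose the variance-feature actor-critic (VFAC) algorithm. It first trains an encoder by temporal-difference (TD) learning of the squared reward, and then runs actor-critic on the encoded state. Our contribution has three parts.

First, we prove global optimality with learned features (Theorem~\ref{thm:main}). From a number of transitions linear in the dimension $d$, VFAC returns one stationary policy that is nearly feasible and nearly optimal among all stationary policies. This holds for every Lipschitz link and for all variance thresholds at once. We do not assume a saddle point, a Slater condition, or closure of the network class under Bellman operators.

Second, we prove an exponential separation (Theorem~\ref{thm:sep}). On some problems of the class VFAC has polynomial cost, while any method whose updates are expectations affine in the reward needs $e^{\Omega(d)}$ work or $e^{-\Omega(d)}$ precision. The variance constraint may be inactive on these problems, so the variance critic helps even a risk-neutral agent.

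Third, we prove a dichotomy (Theorem~\ref{thm:dich}). To a function $\varphi$ of the reward we attach an explicit quadratic form. If the form has no zero of a certain kind, a critic for $\varphi(r)$ learns the features of every model from $\cO(d)$ transitions. Otherwise no polynomial bound in $d$ holds for all models. The square is on the first side, and so are the downside square and the absolute value of a profit. All other raw moments and all exponential utilities are on the second.

The mechanism is as follows. The squared reward contains the product of two payoffs. These payoffs are independent and identically distributed given a component that the two consecutive signals share. A suitable degree-two correlation of the product is therefore an average of squares, and cannot cancel.

We note the limits of these results. The signal is Gaussian and is not affected by actions. The network is trained layer by layer, and VFAC is not the original VARAC iteration. The exponential lower bound concerns methods that follow expected updates up to a small error. It does not cover small-batch training or data reuse, which can create nonlinear functions of the reward implicitly.

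\subsection{Related Work}

Long-run variance criteria were studied by \citet{filar}, and actor-critic methods for them by \citet{prashanth}. The Fenchel variable used in VARAC comes from \citet{xie}. Searching globally over such a variable is an established idea for known tabular models \citep{huangk,xia}, and we adapt it to inexact policies. Recent guarantees for constrained neural actor-critic methods remain in the NTK regime \citep{naskar}. For risk-neutral problems, \citet{huang} learn two-layer value functions under completeness assumptions, and \citet{litd} study how the features of a two-layer critic evolve under TD learning. \citet{wang} prove a statistical benefit of distributional RL in the form of small-loss bounds. We know of no earlier computational separation between risk-sensitive and risk-neutral critics.

Our work is also related to the learning of multi-index models. Second-order correlations go back to \citet{li92}, and label transformations are a known way to make them informative \citep{chenmeka}. With independent examples they do not always suffice: low-degree algorithms need about $d^{k^*/2}$ samples, where the generative leap exponent $k^*$ depends on the link \citep{dlb}. Layer-wise training learns links that satisfy a nondegeneracy condition \citep{dls,zhang}, and our encoder update follows the power-iteration view of the latter paper. We prove the corresponding nondegeneracy for every link. The matrix that appears for the square is a smoothed gradient outer product, which \citet{diak} estimate using query access.

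The closest work is on learning from random walks. \citet{bmos} use products of labels at correlated inputs to learn Boolean formulas. \citet{cmm} show that stochastic gradient descent with a loss on increments learns Boolean juntas from a random walk with nearly linear sample size, and that large-batch training with pointwise losses does not. The idea that temporal correlation helps through second moments is theirs. What we add is its appearance in the variance critic, the treatment of arbitrary hidden subspaces, the guarantee for constrained control, and the classification of reward statistics. Our lower bounds use correlational statistical queries \citep{bf} and the hardness of periodic functions \citep{shamir}.

\vspace{5pt}
\noindent{\bf Paper Organization.} Section~\ref{sec:back} defines the model. Section~\ref{sec:alg} proves the key identity and describes VFAC. Section~\ref{sec:theory} establishes global optimality. Section~\ref{sec:lower} contains the lower bounds and the dichotomy, and Section~\ref{sec:con} concludes.

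\vspace{5pt}
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. The columns of $\orth(Y)$ are an orthonormal basis of the column space of $Y$. The letter $C$ denotes absolute constants and $C_p$ denotes constants that depend only on $p$. Their values may change between occurrences.

\section{Background}\label{sec:back}

This section introduces the decision problem and the class of methods to which our lower bounds apply.

\vskip4pt
\noindent{\bf Markov Decision Process.} The agent observes a signal $x_t\in\RR^d$ and a mode $h_t$ in a finite set $\cH$, and takes an action $a_t$ in a finite set $\cA$. For some $c\in(0,1)$,
\[
x_{t+1}=c\,x_t+\sqrt{1-c^2}\,\xi_{t+1},\qquad h_{t+1}\sim P(\cdot\,|\,h_t,a_t),
\]
where the $\xi_t$ are independent $N(0,I_d)$ vectors. The state is $s_t=(h_t,x_{t-1},x_t)$, and a generic state is written $s=(h,x_-,x)$. An unknown matrix $U\in\RR^{d\times p}$ with orthonormal columns defines the factors $z_-=U^\top x_-$ and $z=U^\top x$. Given the state-action trajectory, the reward at state $s$ is distributed as
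\begin{equation}\label{eq:reward}
r=v+\theta v_-,\qquad v\sim\mu_h(\cdot\,|\,z),\quad v_-\sim\mu_h(\cdot\,|\,z_-)\quad\text{independently}.
\end{equation}
Here $\mu_h(\cdot\,|\,z)$ is a payoff distribution on $[-1,1]$, possibly a point mass. The sign $\theta$ is $-1$ in the first application and $+1$ in the second, and is fixed throughout. Let $F_h(z)$ and $S_h(z)$ be the first and second moments of $\mu_h(\cdot\,|\,z)$. We call $F_h$ the \emph{link}, and we call all the data other than $d$ and $U$ the \emph{latent model}.

\begin{assumption}\label{ass}
(i) For some $\gamma\in(0,1]$, we have $P(h'\,|\,h,a)\ge\gamma/|\cH|$ for all $h,a,h'$. (ii) All $F_h$ and $S_h$ are $L$-Lipschitz, where $L\ge1$. (iii) There is no nonzero $e\in\RR^p$ along which all the $F_h$ are constant.
\end{assumption}

This assumption is in force throughout. For deterministic payoffs, (iii) only says that $p$ is minimal. For random payoffs, it also says that the noise depends on no direction that the links ignore.

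\vskip4pt
\noindent{\bf Average Reward Setting.} A policy is any Borel kernel $\pi(a\,|\,s)$, and $\pi_0$ is the uniform policy. By (i), each step can be realized so that with probability $\gamma$ the mode is \emph{reset} to a uniform draw. Running the chain from its last reset along a stationary signal shows that each policy has a unique stationary state law $\nu_\pi$. We denote the state-action law by $\sigma_\pi$. Under $\nu_\pi$, the pair $(x_-,x)$ is standard Gaussian with correlation $c$, and $\nu_\pi(h\,|\,x_-,x)\ge\gamma/|\cH|$. Hence
\begin{equation}\label{eq:ratio}
\mathrm{d}\nu_{\pi'}/\mathrm{d}\nu_\pi\le|\cH|/\gamma\qquad\text{for all }\pi,\pi'.
\end{equation}
As in \citet{zhong}, the learner can draw independent transitions $(s,a,r,s',a')$ from the stationary law of any policy it chooses.

\vskip4pt
\noindent{\bf Variance-Constrained Problem.} Let $\rho(\pi)$ and $\eta(\pi)$ be the stationary means of $r$ and $r^2$, and let $\Lambda(\pi)=\eta(\pi)-\rho(\pi)^2$. The goal is to attain
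\begin{equation}\label{eq:problem}
\rho^*(\alpha)=\sup\{\rho(\pi):\Lambda(\pi)\le\alpha\}.
\end{equation}
Since $|r|\le2$, the choice $\alpha=4$ gives the risk-neutral problem.

\vskip4pt
\noindent{\bf Methods Based on Expected Updates.} A \emph{statistic} is a bounded Borel function $\varphi$ on $[-2,2]$, scaled so that $|\varphi|\le4$. Each coordinate of the expected TD update of a critic for $\varphi(r)$ has the form $\EE[\varphi(r)Z]+\EE[Z']$, where $Z$ and $Z'$ depend only on states and actions. This motivates the following definition.

\begin{definition}\label{def:method}
Let $\Phi$ be a set of statistics. A \emph{$\Phi$-method} with $N$ queries and tolerance $\tau$ is a randomized algorithm that accesses the environment only through $N$ adaptive queries and then returns a policy. A query consists of a policy $\pi$, a statistic $\varphi\in\Phi\cup\{1,r\}$, and a square-integrable function $Z$ of the two-sided stationary state-action trajectory of $\pi$. The oracle may answer with any number within $\tau\|\varphi\|_\infty(\EE Z^2)^{1/2}$ of $\EE[\varphi(r_0)Z]$, where $r_0$ is the reward at time $0$. The method is \emph{risk-neutral} if $\Phi=\emptyset$.
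\end{definition}

The expected updates of TD($\lambda$), Q-learning, policy gradient and natural actor-critic are risk-neutral for every network architecture. Those of VARAC form an $\{r^2\}$-method.

\section{Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

We first determine when a critic for $\varphi(r)$ can see $U$. Let $\cM$ be the space of finite signed measures on $[-1,1]$ with total mass zero. For $\kappa\in\cM$, define
\[
\bar\kappa=\int t\ud\kappa(t),\qquad q_\varphi(\kappa)=\iint\varphi(t+\theta t')\ud\kappa(t)\ud\kappa(t').
\]

\begin{definition}
A set $\Phi$ of statistics is \emph{blind} if there is $\kappa\in\cM$ with $\bar\kappa\ne0$ and $q_\varphi(\kappa)=0$ for all $\varphi\in\Phi$. A statistic $\varphi$ is \emph{revealing} if $\{\varphi\}$ is not blind.
\end{definition}

The square is revealing, because $q_{r^2}(\kappa)=2\theta\bar\kappa^2$. For $b\in\RR^3$, define the symmetric matrices
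\[
X_b(s)=b_1x_-x_-^\top+\frac{b_2}{2}\bigl(x_-x^\top+xx_-^\top\bigr)+b_3xx^\top,\qquad
M(b)=\EE\bigl[\bigl(\varphi(r)-\EE\varphi(r)\bigr)X_b(s)\bigr],
\]
where expectations are under $\pi_0$. The signal strength of $\varphi$ is $\lambda_\varphi=\max_{\|b\|=1}\lambda_{\min}(U^\top M(b)U)$. The next proposition is the source of our positive results.

\begin{proposition}\label{prop:key}
The column space of $M(b)$ lies in that of $U$ for every $b$. If $\varphi$ is revealing, then $\lambda_\varphi>0$, and $\lambda_\varphi$ depends only on $\varphi$ and the latent model. Moreover,
\begin{equation}\label{eq:signal}
\lambda_{r^2}\ge2(1-c)^2\,\lambda_{\min}\bigl(\EE[\nabla F_h(z_-)\nabla F_h(z)^\top]\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Under $\pi_0$, the mode is independent of the signal. The components of $x_-$ and $x$ orthogonal to $U$ are centered and independent of $(r,z_-,z)$, which gives the first claim. The matrix $U^\top M(b)U$ depends only on the law of $(r,z_-,z)$, hence not on $d$ or $U$.

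Write $x_-=\sqrt c\,\bar x+\sqrt{1-c}\,\xi_-$ and $x=\sqrt c\,\bar x+\sqrt{1-c}\,\xi$ with independent standard Gaussian vectors $\bar x,\xi_-,\xi$. Fix a unit vector $e\in\RR^p$ and let $u=Ue$. Define the random measure
\[
\kappa(A)=\EE\bigl[\mathbf 1\{v\in A\}\,u^\top\xi\,\big|\,h,\bar x\bigr].
\]
It has mass zero, so $\kappa\in\cM$. Given $(h,\bar x)$, the pairs $(v_-,u^\top\xi_-)$ and $(v,u^\top\xi)$ are independent and identically distributed. Therefore
\begin{equation}\label{eq:square}
\EE\bigl[\varphi(r)(u^\top\xi_-)(u^\top\xi)\bigr]=\EE[q_\varphi(\kappa)].
\end{equation}
The left side is a covariance, since $(u^\top\xi_-)(u^\top\xi)$ is centered. The reward is independent of $(\xi_-,\xi)$ given $s$, and Gaussian conditioning yields
\[
\EE\bigl[(u^\top\xi_-)(u^\top\xi)\,\big|\,s\bigr]=\frac{1-c}{(1-c^2)^2}\;u^\top(x_--cx)\cdot u^\top(x-cx_-)+\text{constant}.
\]
The product $u^\top(x_--cx)\cdot u^\top(x-cx_-)$ equals $u^\top X_{b^\circ}(s)u$ for $b^\circ=(-c,1+c^2,-c)$. Thus \eqref{eq:square} becomes
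\begin{equation}\label{eq:identity}
u^\top M(b^\circ)u=(1-c)(1+c)^2\,\EE[q_\varphi(\kappa)].
\end{equation}

Suppose that $\varphi$ is revealing. Then $q_\varphi$ has no zero on the convex set $\{\kappa':\bar\kappa'=1\}$. It is continuous along segments, so it has one sign there, say positive. By scaling, $q_\varphi(\kappa')>0$ whenever $\bar\kappa'\ne0$. By taking limits along segments, $q_\varphi\ge0$ on all of $\cM$.

Gaussian integration by parts gives $\bar\kappa=\sqrt{1-c}\;\EE[\partial_eF_h(z)\,|\,h,\bar x]$. By Assumption~\ref{ass}, for some $h$ the bounded function $\partial_eF_h$ is not zero almost everywhere. Its convolution with a Gaussian density is then continuous and not identically zero. As $c>0$, it follows that $\bar\kappa\neq0$ with positive probability. Hence \eqref{eq:identity} is positive for every $e$, and $\lambda_\varphi>0$. If the sign is negative, we use $-b^\circ$ instead.

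Finally, for the square, $\EE[q_{r^2}(\kappa)]=2\theta\,\EE[\bar\kappa^2]=2\theta(1-c)\,\EE[\partial_eF_h(z_-)\partial_eF_h(z)]$. Together with \eqref{eq:identity} and $\|b^\circ\|\le(1+c)^2$, this proves \eqref{eq:signal}.
\end{proof}

\subsection{VFAC Algorithm}

The network applies one linear encoder $B\in\RR^{d\times p}$ to both signals in the state. We describe the algorithm for a general statistic $\varphi$. The default is $\varphi(r)=r^2$.

\vskip4pt
\noindent{\bf Encoder Update.} The critic for $\varphi(r)$ has three quadratic units with fixed random output weights $b\sim N(0,I_3)$ and a small scale $\iota>0$:
\[
W_B(s)=\frac\iota2\Bigl(b_1\|B^\top x_-\|^2+b_2\la B^\top x_-,B^\top x\ra+b_3\|B^\top x\|^2\Bigr).
\]
We draw $n$ transitions under $\pi_0$ and let $\bar\varphi$ be the average of the $\varphi(r_i)$. Starting from an orthonormalized Gaussian matrix, we take $K_0$ average-reward TD steps,
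\begin{equation}\label{eq:enc}
B\leftarrow\orth\Bigl(B+\frac{1}{\iota^2n}\sum_{i=1}^n\bigl(\varphi(r_i)-\bar\varphi+W_B(s_i')-W_B(s_i)\bigr)\nabla_BW_B(s_i)\Bigr).
\end{equation}
The encoder is then frozen.

\vskip4pt
\noindent{\bf Critic Update.} On top of the encoder we place a ReLU layer of width $m$,
\[
\Psi(\tilde z)=\frac1{(D+1)\sqrt m}\Bigl(\max\bigl\{0,\la n_j,(\Pi_D\tilde z,1)\ra\bigr\}\Bigr)_{j\le m},\qquad\tilde z\in\RR^{2p}.
\]
Here the $n_j$ are independent uniform unit vectors in $\RR^{2p+1}$, and $\Pi_D$ is the projection onto the centered ball of radius $D$. Thus $\|\Psi\|\le1$. The critic is
\[
Q_w(s,a)=\la w_h,\Psi(B^\top x_-,B^\top x)\ra+A_w(s,a),\qquad A_w(s,a)=\la w_{h,a},\Psi(0,B^\top x)\ra,
\]
where $w$ stacks all the vectors $w_h$ and $w_{h,a}$. We use transformed rewards from the class
\[
\cG=\{g(r)=g_1r+g_2r^2:\ 2|g_1|+4|g_2|\le1\},
\]
all of which satisfy $|g|\le1$. To evaluate a policy, we start from $w=0$ and take $T$ steps
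\begin{equation}\label{eq:td}
w\leftarrow\Pi_R\Bigl(w+T^{-1/2}\bigl(g(r)+\beta Q_w(s',a')-Q_w(s,a)\bigr)\nabla_wQ_w(s,a)\Bigr)
\end{equation}
on fresh transitions. We return the average of the $T$ points at which steps were taken. Here $R\ge1$, and the discount $\beta<1$ is only a tuning parameter.

\vskip4pt
\noindent{\bf Actor Update.} Let $\tilde\pi_0=\pi_0$ and let $\zeta\in(0,1)$. With $w_k$ the critic for $\pi_k$, we set
\begin{equation}\label{eq:actor}
\pi_k=(1-\zeta)\tilde\pi_k+\zeta\pi_0,\qquad
\tilde\pi_{k+1}(a\,|\,s)\propto\tilde\pi_k(a\,|\,s)\exp\bigl(A_{w_k}(s,a)/(R\sqrt K)\bigr).
\end{equation}
These policies depend on the state only through $(h,B^\top x)$. We call such policies \emph{encoded}.

\vskip4pt
\noindent{\bf $y$-Sweep.} VARAC sets the Fenchel variable $y$ to the current mean reward. Updates of this kind can stop at a local optimum \citep{xia}, so we sweep over $y$ instead. For a target accuracy $\varepsilon\in(0,1)$, let
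\[
Y=3/\varepsilon,\qquad \Delta=\gamma\varepsilon^2/(80|\cH|),\qquad g_y(r)=(2yr-r^2)/(4Y+4).
\]
Then $g_y\in\cG$ for all $y\in[-2,Y]$. Algorithm~\ref{alg} collects the steps. Its grids are evenly spaced, contain both endpoints, and are the coarsest with mesh at most $\Delta$.

\begin{algorithm}[ht]
\caption{Variance-Feature Actor-Critic (VFAC)}\label{alg}
\begin{algorithmic}[1]
\STATE Train the encoder $B$ by $K_0$ steps of \eqref{eq:enc}, and draw the ReLU layer.
\FOR{each point $y_j$ of the grid on $[-2,Y]$}
\STATE Run \eqref{eq:td} and \eqref{eq:actor} for $k=0,\dots,K-1$ with the reward $g_{y_j}$.
\STATE Let $\pi^j$ be one of $\pi_0,\dots,\pi_{K-1}$, chosen uniformly at random.
\ENDFOR
\STATE Form the \emph{candidates} $(1-t)\pi^j+t\pi^{j+1}$ for all $j$ and all $t$ in the grid on $[0,1]$.
\STATE Estimate $\rho$ and $\Lambda$ of every candidate from sample averages of $r$ and $r^2$.
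\STATE Among the candidates with estimated variance at most $\alpha+2\varepsilon$, return one with the largest estimated mean.
\end{algorithmic}
\end{algorithm}

Each candidate mixes action probabilities state by state, so it is a single stationary policy. Only the last line depends on $\alpha$.

\section{Theoretical Results}\label{sec:theory}

Fix a revealing statistic $\varphi$ and $\varepsilon,\delta\in(0,1)$. We collect the parameters other than $d$ in
\[
\Xi=p+L+|\cH|+|\cA|+\gamma^{-1}+(1-c)^{-1}+\lambda_\varphi^{-1}+\varepsilon^{-1}+\delta^{-1}.
\]
The algorithm is tuned using $p$ and bounds on the other terms.

\subsection{Estimation Errors}

The first lemma shows that the encoder recovers the hidden subspace from $\cO(d)$ transitions.

\begin{lemma}[Encoder Error]\label{lem:enc}
Let $\eenc\in(0,1)$. For a large enough constant $C$, let
\[
n\ge\frac{Cp^2(d+\log(1/\delta))}{\lambda_\varphi^2\,\eenc^2\,\delta^3},\qquad
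\iota=\frac{\lambda_\varphi\,\eenc\,\delta^5}{Cp^4d^3},\qquad
K_0=\Bigl\lceil\log\frac{2p^2\sqrt d}{\eenc\,\delta^{3/2}}\Bigr\rceil.
\]
Then $\|BB^\top-UU^\top\|\le\eenc$ with probability at least $1-6\delta$. The same holds if the averages in \eqref{eq:enc} are replaced by oracle answers of tolerance at most $(\eenc/(d\,\Xi))^{C}$.
\end{lemma}
\begin{proof} The proof is given in Appendix~\ref{app:enc}. \end{proof}

\subsection{Computation Errors}

For $g\in\cG$, let $\bar g(s)=\EE[g(r)\,|\,s]$, $J(\pi)=\EE_{\nu_\pi}[\bar g]$ and $J^*=\sup_\pi J(\pi)$. Let $V^\pi$ and $Q^\pi$ be the $\beta$-discounted value functions of $\bar g$. The next lemma takes the place of a Bellman closure assumption. Its radius $R$ does not depend on the regularity of the policy.

\begin{lemma}[Approximation Error]\label{lem:app}
Let $\eapp\in(0,1)$, and suppose that $\|BB^\top-UU^\top\|\le(1-\beta)\eapp/(8L\sqrt p)$. There are $D,m,R\le\bigl(\Xi/((1-\beta)\eapp)\bigr)^{C_p}$ for which the following holds with probability at least $1-\delta$ over the ReLU layer. For every $g\in\cG$ and every encoded policy $\pi$, some $w^*$ with $\|w^*\|\le R$ satisfies $\|Q_{w^*}-Q^\pi\|_{\sigma_\pi}\le\eapp$.
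\end{lemma}
\begin{proof} The proof is given in Appendix~\ref{app:app}. \end{proof}

The analysis of the critic follows the standard argument for projected TD learning \citep{bhandari}.

\begin{lemma}[Critic Error]\label{lem:td}
Suppose that such a $w^*$ exists for $\pi$. The output $\bar w$ of \eqref{eq:td} satisfies, with $\tau_0=0$,
\[
\EE\|Q_{\bar w}-Q^\pi\|_{\sigma_\pi}^2\le\frac{50R^2T^{-1/2}+4R\tau_0}{1-\beta}+\frac{4\eapp^2}{(1-\beta)^2}.
\]
The bound also holds if each update direction is replaced by a vector within $\tau_0\le1$ of its mean.
\end{lemma}

\begin{proof}
Let $e_w=Q_w-Q^\pi$. Let $P_\pi$ be the transition operator on state-action pairs, which has norm at most one on $L^2(\sigma_\pi)$. By the Bellman equation, the mean direction is $\bar d(w)=-\EE_{\sigma_\pi}[((I-\beta P_\pi)e_w)\nabla_wQ_w]$. Since $Q_w$ is linear in $w$,
\begin{align*}
\la\bar d(w),w^*-w\ra&=\la(I-\beta P_\pi)e_w,\,e_w-e_{w^*}\ra_{\sigma_\pi}\\
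&\ge(1-\beta)\|e_w\|_{\sigma_\pi}^2-2\eapp\|e_w\|_{\sigma_\pi}
\ge\frac{1-\beta}2\|e_w\|_{\sigma_\pi}^2-\frac{2\eapp^2}{1-\beta}.
\end{align*}
As $\|\nabla_wQ_w\|\le\sqrt2$, every direction used has norm at most $7R$. Expanding $\|w-w^*\|^2$ along the iterates and telescoping shows that the average of $\EE\la\bar d(w),w^*-w\ra$ over the $T$ steps is at most $25R^2T^{-1/2}+2R\tau_0$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Error Propagation}

We now pass from discounted critics to average rewards. A policy is \emph{$\epsilon$-optimal} for an objective if it is within $\epsilon$ of the supremum over all policies.

\begin{lemma}[Performance Difference]\label{lem:pd}
Let $g\in\cG$, let $\pi,\pi'$ be any policies, and let $e_\beta=2(1-\beta)/\gamma$.
\begin{enumerate}
\item[(a)] We have $|Q^\pi(s,a)-Q^\pi(s,a')|\le2/\gamma$ for all $s,a,a'$, and
\[
\bigl|J(\pi')-J(\pi)-\EE_{\nu_{\pi'}}\la Q^\pi(s,\cdot),\pi'(\cdot\,|\,s)-\pi(\cdot\,|\,s)\ra\bigr|\le e_\beta.
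\]
\item[(b)] Let $\pi_{(t)}=(1-t)\pi+t\pi'$ for $t\in[0,1]$. The map $t\mapsto J(\pi_{(t)})$ is $(2/\gamma)$-Lipschitz. If $\pi$ and $\pi'$ are $\epsilon$-optimal for $J$, then $\pi_{(t)}$ is $(|\cH|\epsilon/\gamma)$-optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run $\pi$ from two states that differ only in the mode, using the same signal and the same resets. The two runs can be made to agree from the first reset on. Hence $V^\pi$ differs between the two states by at most $2\sum_{t\ge0}(1-\gamma)^t=2/\gamma$. Actions affect only the next mode, which gives the first claim. The laws $\nu_\pi$ and $\nu_{\pi'}$ have the same signal marginal, so also $|\EE_{\nu_{\pi'}}V^\pi-\EE_{\nu_\pi}V^\pi|\le2/\gamma$. By stationarity,
\[
\EE_{\nu_{\pi'}}\la Q^\pi,\pi'-\pi\ra=J(\pi')-(1-\beta)\EE_{\nu_{\pi'}}V^\pi,\qquad J(\pi)=(1-\beta)\EE_{\nu_\pi}V^\pi.
\]
The second claim follows.

(b) The Lipschitz bound follows from (a) as $\beta\to1$. Since $\cA$ is finite, there is a stationary policy $\pi^\circ$ that is optimal for the $\beta$-discounted problem at every state \citep{blackwell}. Let $\Gamma(s,a)=V^{\pi^\circ}(s)-Q^{\pi^\circ}(s,a)\ge0$. By (a), every policy $\pi''$ satisfies
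\[
|J(\pi^\circ)-J(\pi'')-\EE_{\sigma_{\pi''}}\Gamma|\le e_\beta.
\]
Thus $J^*\le J(\pi^\circ)+e_\beta$, and both $\EE_{\sigma_\pi}\Gamma$ and $\EE_{\sigma_{\pi'}}\Gamma$ are at most $\epsilon+e_\beta$. Since $\Gamma\ge0$, \eqref{eq:ratio} gives $\EE_{\sigma_{\pi_{(t)}}}\Gamma\le|\cH|(\epsilon+e_\beta)/\gamma$. Therefore $J^*-J(\pi_{(t)})\le2e_\beta+|\cH|(\epsilon+e_\beta)/\gamma$. Now let $\beta\to1$.
\end{proof}

We analyze the actor as exponential weights run at each state, in the manner of \citet{evendar}.

\begin{lemma}[Actor Error]\label{lem:actor}
If $\EE\|Q_{w_k}-Q^{\pi_k}\|^2_{\sigma_{\pi_k}}\le\etd^2$ for all $k$, then
\[
\frac1K\sum_{k=0}^{K-1}\EE[J^*-J(\pi_k)]\le\frac{2(1-\beta)}\gamma+\frac{2\zeta}\gamma+\frac{|\cH||\cA|}{\gamma\zeta}\,\etd+\frac{R(1+\log|\cA|)}{\sqrt K}.
\]
\end{lemma}

\begin{proof}
Fix any policy $\pi^*$. Lemma~\ref{lem:pd}(a) gives $\la Q^{\pi_k},\tilde\pi_k-\pi_k\ra\le2\zeta/\gamma$. The difference $Q_{w_k}-A_{w_k}$ does not depend on the action. Using Lemma~\ref{lem:pd}(a) again, we obtain
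\[
J(\pi^*)-J(\pi_k)\le e_\beta+\frac{2\zeta}\gamma+\EE_{\nu_{\pi^*}}\sum_a|Q_{w_k}-Q^{\pi_k}|(s,a)+\EE_{\nu_{\pi^*}}\la A_{w_k},\pi^*-\tilde\pi_k\ra.
\]
By \eqref{eq:ratio} and $\pi_k\ge\zeta/|\cA|$, the third term is at most $|\cH||\cA|(\gamma\zeta)^{-1}\|Q_{w_k}-Q^{\pi_k}\|_{\sigma_{\pi_k}}$. Since $|A_{w_k}|\le R$, the regret bound for exponential weights gives, at every state,
\[
\sum_{k=0}^{K-1}\la A_{w_k},\pi^*-\tilde\pi_k\ra\le R\sqrt K(\log|\cA|+1/2).
\]
The resulting bound on the average over $k$ does not involve $\pi^*$. We take the supremum over $\pi^*$ and then the expectation.
\end{proof}

\subsection{Global Convergence of VFAC}

\begin{theorem}[Global Optimality]\label{thm:main}
Let $\varphi$ be revealing, for instance $\varphi(r)=r^2$. The parameters of Algorithm~\ref{alg} can be chosen so that it uses at most
\[
d\cdot\Xi^{C}+\Xi^{C_p}
\]
transitions and the following holds with probability at least $1-9\delta$. For every $\alpha$ for which \eqref{eq:problem} is feasible, the returned policy $\hat\pi$ satisfies
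\[
\rho(\hat\pi)\ge\rho^*(\alpha)-3\varepsilon,\qquad\Lambda(\hat\pi)\le\alpha+3\varepsilon.
\]
The same guarantee holds when the algorithm is run as a $\{\varphi,r^2\}$-method, with $N$ and $1/\tau$ at most $(d\,\Xi)^{C_p}$.
\end{theorem}

The proof rests on one more lemma, which shows that the candidates cover the whole mean-variance frontier. Define
\begin{equation}\label{eq:ell}
\ell_y(\pi)=2y\rho(\pi)-\eta(\pi)=y^2-\Lambda(\pi)-(\rho(\pi)-y)^2.
\end{equation}
This is $4Y+4$ times the stationary mean of $g_y$.

\begin{lemma}[Frontier]\label{lem:front}
Let $\varepsilon_0=\gamma\varepsilon/(4|\cH|)$, and suppose that each $\pi^j$ is $\varepsilon_0$-optimal for $\ell_{y_j}$. Then for every policy $\pi^*$, some candidate $\pi$ has $\rho(\pi)\ge\rho(\pi^*)-\varepsilon$ and $\Lambda(\pi)\le\Lambda(\pi^*)+\varepsilon$.
\end{lemma}

\begin{proof}
We have $|\ell_y-\ell_{y'}|\le4|y-y'|$ and $8\Delta\le\varepsilon_0$. So $\pi^j$ and $\pi^{j+1}$ are both $2\varepsilon_0$-optimal for $\ell_{y_j}$. By Lemma~\ref{lem:pd}(b), every candidate $\pi$ is then $(\varepsilon/2)$-optimal for some $\ell_y$ with $y\in[-2,Y]$. We may take $y=-2$ for the first candidate and $y=Y$ for the last. By \eqref{eq:ell},
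\begin{equation}\label{eq:compare}
\Lambda(\pi)\le\Lambda(\pi^*)+(\rho(\pi^*)-y)^2-(\rho(\pi)-y)^2+\varepsilon/2.
\end{equation}
Recall that all means lie in $[-2,2]$. There are three cases.

If the first candidate has $\rho(\pi)\ge\rho(\pi^*)$, then \eqref{eq:compare} with $y=-2$ gives $\Lambda(\pi)\le\Lambda(\pi^*)+\varepsilon/2$, and we are done.

If the last candidate has $\rho(\pi)\le\rho(\pi^*)$, then \eqref{eq:compare} with $y=Y\geq 2$ gives the same variance bound. Moreover, $2Y(\rho(\pi^*)-\rho(\pi))\le\eta(\pi^*)-\eta(\pi)+\varepsilon/2\le5$, so $\rho(\pi)\ge\rho(\pi^*)-\varepsilon$.

Otherwise the means of the candidates cross $\rho(\pi^*)$. By Lemma~\ref{lem:pd}(b) with $g=r/2$, consecutive means differ by at most $4\Delta/\gamma\le\varepsilon/(4Y+8)$. So some candidate has $|\rho(\pi)-\rho(\pi^*)|\le\varepsilon/(4Y+8)$. For it, the difference of squares in \eqref{eq:compare} is at most $2(Y+2)\cdot\varepsilon/(4Y+8)=\varepsilon/2$.
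\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_y$ be the number of grid points $y_j$. We choose, in this order,
\begin{gather*}
\eac=\frac{\delta\varepsilon_0}{(4Y+4)N_y},\qquad 1-\beta=\zeta=\frac{\gamma\eac}8,\qquad \etd=\frac{\gamma\zeta\eac}{4|\cH||\cA|},\\
\eapp=\frac{(1-\beta)\etd}4,\qquad \eenc=\frac{(1-\beta)\eapp}{8L\sqrt p}.
\end{gather*}
All of these are at least $\Xi^{-C}$. With $n\le d\,\Xi^C$ and $D,m,R\le\Xi^{C_p}$, the conclusions of Lemmas~\ref{lem:enc} and~\ref{lem:app} hold with probability at least $1-7\delta$. We condition on such an encoder and ReLU layer.

By Lemma~\ref{lem:td}, some $T\le\Xi^{C_p}$ makes the mean squared error of every critic at most $\etd^2$. The first three terms in Lemma~\ref{lem:actor} then equal $\eac/4$ each, and some $K\le\Xi^{C_p}$ makes the fourth at most $\eac/4$. Hence the expected suboptimality of $\pi^j$ for $\ell_{y_j}$ is at most $\delta\varepsilon_0/N_y$. By Markov's inequality and a union bound, the hypothesis of Lemma~\ref{lem:front} holds with probability at least $1-\delta$.

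There are at most $\Xi^C$ candidates. By Hoeffding's inequality, $\Xi^C$ further transitions estimate all their means and variances within $\varepsilon$, with probability at least $1-\delta$. Let $\pi^*$ be feasible for $\alpha$. The candidate given by Lemma~\ref{lem:front} has estimated variance at most $\alpha+2\varepsilon$ and estimated mean at least $\rho(\pi^*)-2\varepsilon$. So $\Lambda(\hat\pi)\le\alpha+3\varepsilon$ and $\rho(\hat\pi)\ge\rho(\pi^*)-3\varepsilon$. Taking the supremum over $\pi^*$ proves the first claim.

For the second claim, each coordinate of each expected update, and each final moment, is a combination of at most three queries. Lemma~\ref{lem:enc} allows a tolerance of $(d\,\Xi)^{-C}$, and Lemma~\ref{lem:td} allows $\tau_0=\Xi^{-C_p}$. The rest of the argument is unchanged.
\end{proof}

\section{Deep RL without the Variance Critic}\label{sec:lower}

\subsection{Hard Instances}

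Let $\Phi$ be blind, with witness $\kappa\in\cM$. Scale $\kappa$ so that its total variation measure $|\kappa|$ is a probability measure and $\bar\kappa>0$. Let $f:\RR\to[-1,1]$ be Lipschitz and nonconstant. For a unit vector $u\in\RR^d$, write $f_u(x)=f(u^\top x)$. We take $p=1$, $U=u$, and
\begin{equation}\label{eq:hard}
\cH=\cA=\{-1,1\},\qquad P(h'=a\,|\,h,a)=3/4,\qquad\mu_h(\cdot\,|\,z)=|\kappa|+hf(z)\,\kappa.
\end{equation}
Each $\mu_h(\cdot\,|\,z)$ is a probability measure. Assumption~\ref{ass} holds with $\gamma=1/2$ and with any $L\geq1$ that is a Lipschitz constant of $f$. The law of the state-action trajectory of a given policy does not depend on $u$.

In $\EE[\varphi(r)\,|\,s]$, the coefficient of $f_u(x_-)f_u(x)$ is $q_\varphi(\kappa)$. It vanishes for $\varphi\in\Phi$, and also for the statistics $1$ and $r$. For all of these,
\begin{equation}\label{eq:additive}
\EE[\varphi(r)\,|\,s]=c_0+c_1hf_u(x)+c_2hf_u(x_-),\qquad|c_i|\le\|\varphi\|_\infty,
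\end{equation}
where the $c_i$ do not depend on $u$. For $\varphi(r)=r$, we have $c_0=\rho(\pi_0)$, $c_1=\bar\kappa\le 1$ and $c_2=\theta\bar\kappa$.

Consider the policy with $\EE[a\,|\,s]=\theta f_u(x)$. Under it, $\EE[h\,|\,x_-,x]=\theta f_u(x_-)/2$. By \eqref{eq:additive}, its mean reward is at least $\rho(\pi_0)+G$, where
\begin{equation}\label{eq:gap}
G=\frac{\bar\kappa}2\Bigl(\EE[f(z)^2]-\bigl|\EE[f(z_-)f(z)]\bigr|\Bigr).
\end{equation}
Let $u,u'$ be independent uniform unit vectors, and let $\chi=(\EE\la f_u,f_{u'}\ra^2)^{1/2}$, with the inner product of $L^2(N(0,I_d))$. The operator $\EE[f_u\otimes f_u]$ has Hilbert--Schmidt norm $\chi$. Hence
\begin{equation}\label{eq:hs}
\EE_u\la f_u,\psi\ra^2\le\chi\la\psi,\psi\ra\qquad\text{for every fixed function }\psi.
\end{equation}

\begin{lemma}\label{lem:sq}
Let $u$ be uniform on the sphere and suppose $G>0$. There is an oracle under which every $\Phi$-method, even one that knows the latent model, returns a policy with mean reward at least $\rho(\pi_0)+G/2$ with probability at most $\chi\,(4N/\tau^2+16/G^2)$.
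\end{lemma}

\begin{proof}
The \emph{null answer} to a query is $c_0\,\EE Z$. It does not depend on $u$. The oracle gives the null answer whenever it is admissible, and the true value otherwise.

Fix the randomness of the method and run it on null answers. This produces $N$ queries and a policy $\hat\pi$, none of which depends on $u$. Consider one such query, scaled so that $\EE Z^2=1$, and let $(h,x_-,x)$ be the state at time $0$. By \eqref{eq:additive}, the true value minus the null answer is $c_1\la f_u,\psi_1\ra+c_2\la f_u,\psi_2\ra$. Here $\psi_1=\EE[hZ\,|\,x]$ and $\psi_2=\EE[hZ\,|\,x_-]$ have norm at most one and do not depend on $u$. By \eqref{eq:hs}, this difference has second moment at most $4\|\varphi\|_\infty^2\chi$. So the null answer is inadmissible with probability at most $4\chi/\tau^2$.

In the same way, $\rho(\hat\pi)-\rho(\pi_0)$ has second moment at most $4\chi$, so it reaches $G/2$ with probability at most $16\chi/G^2$. Outside these $N+1$ events, the actual run equals the null run and fails.
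\end{proof}

\subsection{Theoretical Results}

\begin{theorem}[Exponential Separation]\label{thm:sep}
Let $\Phi$ be blind, for instance empty. There is $\varepsilon_\Phi>0$, and for each $d\ge4$ a family of problems indexed by a unit vector $u\in\RR^d$, with the following properties.
\begin{enumerate}
\item[(a)] For uniform $u$ and a suitable oracle, every $\Phi$-method with $N,1/\tau\le e^{d/16}$ returns an $\varepsilon_\Phi$-optimal policy for $\rho$ with probability $\cO(e^{-d/16})$.
\item[(b)] For every $u$, VFAC with the variance critic achieves the guarantee of Theorem~\ref{thm:main} from a number of transitions polynomial in $d$, $1/\varepsilon$ and $1/\delta$. It also does so as an $\{r^2\}$-method with $N$ and $1/\tau$ polynomial in the same quantities.
\end{enumerate}
For $\Phi=\emptyset$, the rewards can be taken deterministic and $\varepsilon_\Phi=1/16$.
\end{theorem}

\begin{proof}
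In \eqref{eq:hard}, take $f(z)=\sin(\omega z)$ with $\omega^2=d/2$, and $c=1-2/d$. Then $\omega^2(1-c)=1$. For standard Gaussians $z,z'$ with correlation $t$,
\begin{equation}\label{eq:sin}
\EE[f(z)f(z')]=\tfrac12\bigl(e^{-\omega^2(1-t)}-e^{-\omega^2(1+t)}\bigr).
\end{equation}
Thus $G\ge\bar\kappa(1-e^{-d}-e^{-1})/4\ge\bar\kappa/8$, and we set $\varepsilon_\Phi=\bar\kappa/16$.

The variable $t=u^\top u'$ is symmetric, and its even moments are at most those of $N(0,1/d)$. Hence $\EE e^{d|t|}\le2e^{d/2}$. By \eqref{eq:sin}, $\chi^2\le\frac14\EE e^{-d(1-|t|)}\le e^{-d/2}$. An $\varepsilon_\Phi$-optimal policy has mean reward at least $\rho(\pi_0)+G/2$. Lemma~\ref{lem:sq} bounds the probability of this by $e^{-d/4}(4e^{3d/16}+16/G^2)$, which proves (a).

For (b), we have $F_h'(z)=h\bar\kappa\omega\cos(\omega z)$ and $\EE[\cos(\omega z_-)\cos(\omega z)]\ge\frac12e^{-\omega^2(1-c)}=1/(2e)$. So \eqref{eq:signal} gives $\lambda_{r^2}\ge2\bar\kappa^2/(ed)$. Also $L=\omega$ and $p=1$. Hence $\Xi=\cO(d+1/\varepsilon+1/\delta)$, and Theorem~\ref{thm:main} applies.

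For $\Phi=\emptyset$, let $\mu_h(\cdot\,|\,z)$ be the point mass at $hf(z)$. Then \eqref{eq:additive} holds for the statistics $1$ and $r$, and the same proof applies with $\bar\kappa=1$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\varphi$ be a statistic, and consider maximizing $\rho$ with the latent model fixed and $d\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi$ is revealing. For every latent model and all $\varepsilon,\delta\in(0,1)$, some $\{\varphi\}$-method with $N,1/\tau=\cO(d^C)$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Run on samples, it uses $\cO(d)$ transitions.
\item[(b)] Suppose that $\varphi$ is not revealing. For every integer $k\geq1$, there are a latent model and $\varepsilon>0$ such that any $\{\varphi\}$-method that returns an $\varepsilon$-optimal policy with probability at least $1/2$ for every $U$ has $N/\tau^2=\Omega(d^k)$.
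\end{enumerate}
\end{theorem}

\begin{proof}
(a) Train the encoder with $\varphi$, run \eqref{eq:td} and \eqref{eq:actor} once with $g=r/2$, and return a random iterate. This uses only the statistics $\varphi$, $r$ and $1$. Choose the parameters as in the proof of Theorem~\ref{thm:main}, with $\delta/8$ in place of $\delta$ and with $\eac=\varepsilon\delta/16$. Lemmas~\ref{lem:enc}--\ref{lem:actor} and Markov's inequality give the guarantee. Only the encoder has a cost that grows with $d$. It needs $\cO(d)$ transitions, or $\cO(d\log d)$ queries of tolerance $\Omega(d^{-C})$.

(b) By counting dimensions, some nonzero combination $f$ of $\sin z,\dots,\sin((2k+1)z)$ is orthogonal in $L^2(N(0,1))$ to all polynomials of degree less than $2k$. Scale it so that $|f|\le1$, and use it in \eqref{eq:hard} with $c=1/2$. The Hermite expansion gives $|\EE[f(z)f(z')]|\le|t|^{2k}\,\EE[f(z)^2]$ at correlation $t$. So $G$ is a positive constant, and $\chi^2\le\EE(u^\top u')^{4k}\le(4k/d)^{2k}$. Lemma~\ref{lem:sq} with $\varepsilon=G/2$ proves the claim.
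\end{proof}

The criterion is easy to check for common risk statistics.

\begin{proposition}\label{prop:examples}
(a) The square is revealing. For $\theta=-1$, so are $\min\{r,0\}^2$, $|r|$ and $\max\{-r,0\}$. (b) Every finite set consisting of multiples of powers $r^k$, with integers $k\ge0$ other than $2$, and of exponentials $e^{ar}$, with real $a\ne0$, is blind.
\end{proposition}

\begin{proof}
(a) For $\theta=-1$, exchanging $t$ and $t'$ shows that $q_\varphi$ depends only on the even part of $\varphi$. The even parts of the three functions are $r^2/2$, $|r|$ and $|r|/2$. From $|t-t'|=\int(\mathbf 1\{t\le y\}-\mathbf 1\{t'\le y\})^2\ud y$ we get $q_{|r|}(\kappa)=-2\int\kappa([-1,y])^2\ud y$. This vanishes only if $\kappa=0$.

(b) Let $k_0\geq 2$ bound the powers in the set. The function $t$ is not in the span of $1,t^2,\dots,t^{k_0}$ and the finitely many functions $e^{\pm at}$ on $[-1,1]$. So some signed measure $\kappa$ annihilates all of these and has $\bar\kappa=1$. In the expansion of $(t+\theta t')^k$, only the monomial $tt'$ could contribute to $q_{r^k}(\kappa)$, and it occurs only for $k=2$. For an exponential, the double integral is a product of two zero factors.
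\end{proof}

Finally, we show that the order $d$ cannot be improved, and that critics in the NTK regime cannot handle the problems of Theorem~\ref{thm:sep}.

\begin{proposition}\label{prop:tight}
(a) For some latent model and some $\varepsilon>0$, every algorithm that returns an $\varepsilon$-optimal policy for $\rho$ with probability at least $1/2$ for every $U$ uses $\Omega(d)$ transitions.

(b) In the problems of Theorem~\ref{thm:sep}, let $\psi(s,a)$ be any feature vector that does not depend on $u$, with $\EE_{\sigma_{\pi_0}}\|\psi\|^2\le1$. With probability at least $1-e^{-d/8}$ over $u$, every critic $\la w,\psi\ra$ within $G$ in $L^2(\sigma_{\pi_0})$ of the differential action-value function of $\pi_0$ has $\|w\|\ge Ge^{d/16}$.
\end{proposition}

\begin{proof}
(a) In \eqref{eq:hard}, take $f=\sin$, $c=1/2$, and $\kappa$ with masses $\pm1/2$ at $\pm1$. Then $G>0$, $\rho(\pi_0)=0$ and $r\in\{-2,0,2\}$. For a fixed policy, $\rho$ is an odd $2$-Lipschitz function of $u$ by \eqref{eq:additive}. By concentration on the sphere \citep[Theorem~5.1.4]{vershynin}, it is at least $G/2$ for only an $e^{-\Omega(d)}$ fraction of $u$. Fix the randomness of the algorithm and of the state-action sampling, which is independent of $u$. After $n$ transitions, the output is determined by $n$ rewards, so it is one of at most $3^n$ policies. With $\varepsilon=G/2$, the success probability is therefore at most $3^ne^{-\Omega(d)}$.

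(b) Let $Z_u=hf_u(x_-)$. The differential action-value function equals $\bar\kappa h(f_u(x)+\theta f_u(x_-))$ plus a function of $(x,a)$. Under $\pi_0$, the mode is centered and independent of $(x_-,x,a)$. So the correlation of this function with $Z_u$ has absolute value at least $2G$. Since $|Z_u|\le1$, an accurate critic must have $\|w\|\,\|\EE[\psi Z_u]\|\ge G$. Summing \eqref{eq:hs} over the coordinates of $\EE[h\psi\,|\,x_-]$ gives $\EE_u\|\EE[\psi Z_u]\|^2\le\chi\le e^{-d/4}$. The claim follows from Markov's inequality.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the critic introduced to enforce a variance constraint also learns the representation. In our model it does so for every link from $\cO(d)$ transitions, and the learned features suffice to solve the constrained problem globally. Methods that follow expected updates without a revealing statistic admit no polynomial bound for all models, and can be exponentially slower. It remains open whether the same holds when actions move the hidden factors, and when all layers are trained together.

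\newpage
\appendix
\noindent{\LARGE\bf Appendix}

\section{Proof of Lemma \ref{lem:enc}}\label{app:enc}

Write $M=M(b)$, $X=X_b$, $\epsilon=\eenc$ and $\lambda_0=\lambda_\varphi\delta/p$.

\vskip4pt
\noindent{\bf Step 1: Random output weights suffice.} We use the eigenvalue argument of \citet{wegner}. Let the unit vector $\bar b$ attain $\lambda_\varphi$. Write $b=b_\perp+t\bar b$, where $t\sim N(0,1)$ is independent of $b_\perp$. By Weyl's inequality, each ordered eigenvalue of $U^\top MU$ increases in $t$ at rate at least $\lambda_\varphi$. So it lies in $[-\lambda_0,\lambda_0]$ with probability at most $\lambda_0/\lambda_\varphi=\delta/p$. By Proposition~\ref{prop:key}, with probability at least $1-\delta$, the matrix $M$ has $p$ eigenvalues of modulus at least $\lambda_0$ and all its other eigenvalues are zero. Also $\|b\|^2\le3/\delta$ with probability at least $1-\delta$. We condition on such a $b$.

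\vskip4pt
\noindent{\bf Step 2: The update is a perturbed power iteration.} Let $\hat M=n^{-1}\sum_i(\varphi(r_i)-\bar\varphi)X(s_i)$. For a unit vector $u$, the variables $u^\top X(s)u$ and $\varphi(r)\,u^\top X(s)u$ have subexponential norm at most $C\|b\|$. We apply Bernstein's inequality to both over a $1/4$-net of the sphere of size $9^d$ \citep[Sections~2.8 and~4.4]{vershynin}, and Hoeffding's inequality to $\bar\varphi$. Since $\lambda_\varphi\le C$, we have $n\ge d+\log(1/\delta)$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\|\hat M-M\|\le C\|b\|\sqrt{(d+\log(1/\delta))/n}\le\epsilon\lambda_0/8.
\end{equation}
We have $\nabla_BW_B(s)=\iota X(s)B$. Multiplying the argument of \eqref{eq:enc} by $\iota$ shows that the update is
\[
B\leftarrow\orth(\hat MB+E),\qquad E=\iota B+\frac1n\sum_{i=1}^n\bigl(W_B(s_i')-W_B(s_i)\bigr)X(s_i)B.
\]
Since $|W_B(s)|\le\iota p\|X(s)\|/2$, every orthonormal $B$ satisfies
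\[
\|E\|\le\iota+\frac{\iota p}n\sum_{i=1}^n\bigl(\|X(s_i)\|^2+\|X(s_i')\|^2\bigr).
\]
Also $\EE\|X(s)\|^2\le C\|b\|^2d^2$. By Markov's inequality, with probability at least $1-\delta$ we have $\|E\|\le C\iota pd^2/\delta^2$ at all steps. With $\bar t=p^2\sqrt d/\delta^{3/2}$, the choice of $\iota$ then gives
\begin{equation}\label{eq:noise}
\|E\|(1+\bar t)\le\epsilon\lambda_0/8.
\end{equation}
In the oracle version, we take $\hat M=M$ and move the oracle errors into $E$. They contribute at most $\tau(d\,\Xi)^C$ to its norm, so \eqref{eq:conc} and \eqref{eq:noise} still hold.

\vskip4pt
\noindent{\bf Step 3: Convergence.} We argue as for the noisy power method \citep{hardt}. By \eqref{eq:conc}, $\hat M$ has $p$ eigenvalues of modulus at least $7\lambda_0/8$, and the others have modulus at most $\lambda_0/8$. Let $\hat U$ hold the eigenvectors of the first group, with $\hat M\hat U=\hat U\Sigma$, and let $\hat U_\perp$ hold the rest. Since $(I-UU^\top)M=0$,
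\begin{equation}\label{eq:dk}
\|\hat U\hat U^\top-UU^\top\|=\|(I-UU^\top)\hat U\|=\|(I-UU^\top)(\hat M-M)\hat U\Sigma^{-1}\|\le\epsilon/7.
\end{equation}
Let $t(B)=\|\hat U_\perp^\top B(\hat U^\top B)^{-1}\|$. This is the tangent of the largest principal angle between $B$ and $\hat U$, and it depends only on the column space of $B$.

Let $B_0$ be the initial Gaussian matrix. Its Frobenius norm is at most $\sqrt{dp/\delta}$ with probability at least $1-\delta$. The matrix $\hat U^\top B_0$ is a $p\times p$ Gaussian matrix, and the distance of each of its rows from the span of the others is distributed as $|N(0,1)|$. With probability at least $1-\delta$, all these distances exceed $\delta/p$, and then $\|(\hat U^\top B_0)^{-1}\|\le p^{3/2}/\delta$. On both events, $t(B_0)\le\bar t$.

Now let $B$ be orthonormal with $t(B)\le\bar t$, and let $A=\hat U^\top B$. Then $\|A^{-1}\|\le1+\bar t$. The next iterate has the column space of $B'=(\hat MB+E)A^{-1}$. By \eqref{eq:noise}, the matrix $\hat U^\top B'=\Sigma+\hat U^\top EA^{-1}$ has smallest singular value at least $3\lambda_0/4$, and $\|\hat U_\perp^\top B'\|\le\lambda_0(t(B)+\epsilon)/8$. Hence
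\[
t(B')\le(t(B)+\epsilon)/6\le\bar t.
\]
After $K_0$ steps, $\|BB^\top-\hat U\hat U^\top\|\le t(B)\le6^{-K_0}\bar t+\epsilon/5\le\epsilon/2+\epsilon/5$. Adding \eqref{eq:dk} proves the bound. The failure probabilities sum to $6\delta$. \qed

\section{Proof of Lemma \ref{lem:app}}\label{app:app}

\noindent{\bf Step 1: A surrogate reward.} By \eqref{eq:reward}, $\bar g(s)=\bar g_h(z_-,z)$, where
\[
\bar g_h(z_-,z)=g_1\bigl(F_h(z)+\theta F_h(z_-)\bigr)+g_2\bigl(S_h(z)+S_h(z_-)+2\theta F_h(z)F_h(z_-)\bigr).
\]
This function is bounded by one and is $L$-Lipschitz in each argument. Let $\epsilon=\|BB^\top-UU^\top\|$. Aligning principal vectors gives an orthogonal matrix $O$ with $\|U-BO\|\le2\epsilon$. Define $\hat g(s)=\bar g_h(O^\top B^\top x_-,O^\top B^\top x)$. Both signals are standard Gaussian, so $\|\bar g-\hat g\|_{\sigma_\pi}\le4L\sqrt p\,\epsilon$. Let $\hat Q$ be the discounted action-value function of $\pi$ for the reward $\hat g$. Since $P_\pi$ has norm at most one,
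\begin{equation}\label{eq:surr}
\|Q^\pi-\hat Q\|_{\sigma_\pi}\le4L\sqrt p\,\epsilon/(1-\beta)\le\eapp/2.
\end{equation}

\vskip4pt
\noindent{\bf Step 2: Regularity, uniformly in the policy.} Write $o=B^\top x$. The next value of this vector is $o'=c\,o+\sqrt{1-c^2}\,\xi$ with $\xi\sim N(0,I_p)$. As $\pi$ is encoded, $\hat Q(s,a)=\hat g(s)+\hat A_{h,a}(o)$ for functions bounded by $1/(1-\beta)$ that satisfy
\[
\hat A_{h,a}(o)=\beta\sum_{h'}P(h'\,|\,h,a)\,\EE_\xi\Bigl[\bar g_{h'}(O^\top o,O^\top o')+\sum_{a'}\pi(a'\,|\,h',o')\hat A_{h',a'}(o')\Bigr].
\]
The expectation of the first term is $2L$-Lipschitz in $o$. The second term is a bounded Borel function $\phi(o')$. Differentiating the Gaussian density gives $\nabla_o\EE[\phi(o')]=c(1-c^2)^{-1/2}\,\EE[\phi(o')\xi]$, and $\|\EE[\phi(o')\xi]\|\le\|\phi\|_\infty$. Therefore both parts of $\hat Q$, viewed for fixed $(h,a)$ as functions on $\RR^{2p}$, are bounded by $L'$ and $L'$-Lipschitz, where
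\[
L'=2L+(1-\beta)^{-1}(1-c)^{-1/2}.
\]

\vskip4pt
\noindent{\bf Step 3: Approximation by the ReLU layer.} We use the Fourier method of \citet{barron}. Let $\epsilon'=\eapp/8$ and $D=4pL'/\epsilon'$. Let $\phi:\RR^{2p}\to\RR$ be bounded by $L'$ and $L'$-Lipschitz. Set $\phi$ to zero outside the ball of radius $D+1$, and convolve it with a fixed smooth probability density rescaled to the ball of radius $\varrho=\epsilon'/(2L')$. The result $\tilde\phi$ is within $\epsilon'/2$ of $\phi$ on the ball of radius $D$. Its Fourier transform satisfies
\[
\int(1+\|\omega\|)^2\,|\mathcal F\tilde\phi(\omega)|\ud\omega\le C_pL'D^{2p}\varrho^{-2p-2}.
\]
By Fourier inversion, $\tilde\phi$ is a mixture of functions $k(\omega^\top\tilde z/\|\omega\|)$ with $k(t)=\cos(\|\omega\|t+\text{phase})$. For $|t|\le D$, Taylor's formula reads
\[
k(t)=k(-D)+k'(-D)\max\{0,t+D\}+\int_{-D}^Dk''(t')\max\{0,t-t'\}\ud t'.
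\]
The constant function is the ReLU unit with weight vector $(0,1)$. After normalizing all weight vectors, we obtain on the ball of radius $D$ the representation
\[
\tilde\phi(\tilde z)=\int\max\{0,\la n',(\tilde z,1)\ra\}\ud\varsigma(n'),
\]
where $\varsigma$ is a signed measure on the unit sphere with total variation at most $A_0=C_pL'(D/\varrho)^{2p+2}$.

Let $\varrho'=\epsilon'/(2A_0(D+1))$, and cover the sphere by $(C_p/\varrho')^{2p}$ caps of radius $\varrho'/2$. A width $m\le(2/(\varrho'\delta))^{C_p}$ suffices for every cap to contain some $n_j$ with probability at least $1-\delta$. This event does not depend on $\phi$. On it, moving the mass of $\varsigma$ to the nearest $n_j$ changes the function by at most $\epsilon'/2$ on the ball. We obtain a vector $w_\phi$ with
\[
\|w_\phi\|\le(D+1)\sqrt m\,A_0,\qquad|\la w_\phi,\Psi(\tilde z)\ra-\phi(\Pi_D\tilde z)|\le\epsilon'\quad\text{for all }\tilde z.
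\]
Moreover, $|\phi(\Pi_D\tilde z)-\phi(\tilde z)|\le L'\|\tilde z\|^2/D$. For $\tilde z=(B^\top x_-,B^\top x)$ or $\tilde z=(0,B^\top x)$, this has $L^2$ norm at most $4pL'/D=\epsilon'$.

Apply this to both parts of $\hat Q$ for every $(h,a)$, and stack the weights into $w^*$. The error bounds above are uniform in $(h,a)$, so $\|Q_{w^*}-\hat Q\|_{\sigma_\pi}\le4\epsilon'=\eapp/2$. We may take $R=(D+1)A_0\sqrt{m|\cH|(1+|\cA|)}$. Then $D$, $m$ and $R$ obey the stated bound, and \eqref{eq:surr} completes the proof. \qed

\end{document}
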